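# Repay: The Optimal Use of Optimizer Memory in Very Low-Rank Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers such as GaLore and Ori spend their memory on the leading subspace of the gradients. Existing theory explains how to track this subspace, but not whether tracking is the best use of that memory. We settle this question for a noisy linear loss with weight decay $\mu$ on a $d\times d$ layer. We consider all optimizers that see $T$ stochastic gradients, keep $rd$ bits of state, and do not read the weights. For every gradient spectrum $\lambda_1\ge\dots\ge\lambda_d>0$, in the noise-dominated regime and after a polynomial burn-in, their minimax squared error is, up to logarithmic factors,

$$\min_{0\le k\le d}\Big\{k+\Big(1+\frac kr\Big)\frac{\sum_{i>k}\lambda_i}{\mu^2T}\Big\}.$$

The lower bound holds without drift. The upper bound tolerates slow drift and comes from Repay, a new optimizer that cancels noise in more directions than it can store. For spectra $\lambda_i\propto i^{-\alpha}$, streaming PCA is an optimal use of memory when $1<\alpha\le2$, even for convex losses. It is polynomially suboptimal when $\alpha>2$.

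## 1 Introduction

The cost of optimizer state has produced a large family of training methods that store only a rank-$r$ summary of the gradients. *Projection methods* run Adam inside an estimated principal subspace [1, 2]. *Sketched preconditioners* use that subspace to rescale a full-rank update [3]. Recently, Luo et al. [4] observed that the subspace drifts slowly and proposed Ori, which follows it by streaming $k$-PCA. Ori gains most at very low rank, although a gap to full-rank pre-training remains there.

These methods share the premise that a small memory should hold the leading gradient directions. Tracking guarantees cannot test this premise, because they measure the quality of the subspace and not that of the weights. Nor is it enough to observe that $k$ directions take $kd$ numbers to store. Under slow drift, fresh gradients keep pointing along the same directions, so an optimizer can use them without storing them. This leads to the question:

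> *What is the smallest error that any optimizer can reach with rank-$r$ memory, and when does subspace tracking reach it?*

We answer it spectrum by spectrum. Removing the noise in $k\le r$ directions costs a constant factor in samples. Removing it in $k>r$ directions is still possible and costs a factor $k/r$. Nothing else helps, up to logarithms. **The contributions are:**

- **A lower bound for every spectrum and memory budget** (Theorem 1). It allows arbitrary nonlinear rules, unbounded steps and arbitrarily long runs.
- **A matching optimizer** (Theorem 2). Repay never stores a gradient subspace, and the drift speed it tolerates does not depend on the horizon.
- **A threshold for subspace tracking** (Theorem 3 and Section 5). Tracking is optimal up to the decay rate $i^{-2}$ and suboptimal beyond it.

## 2 Background and Related Work

**The Landscape: Optimizers with Small State.** He et al. [5] showed that anisotropic noise can capture GaLore's subspace and prevent convergence. Random projections [5], error feedback [2] and residual corrections [6] come with convergence guarantees. Online PCA itself can now be solved nearly optimally in linear memory [7]. The closest upper bound to ours is that of Sketchy [3], which uses Frequent Directions [8] to match full-matrix AdaGrad up to a term in the tail eigenvalues. Its evidence for optimality is a space bound for approximating a covariance matrix, a task that an optimizer need not perform.

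**The Obstacle: Memory Smaller than the Model.** Memory lower bounds for regression and convex optimization [9, 10, 11] concern algorithms whose memory is at least as large as the solution. Optimizer state is much smaller than that. Two recent results do address it: [12] bounds the bits needed to describe a good preconditioner within a class of regression algorithms, and [13] bounds how well a low-dimensional state can predict an adaptive update. To our knowledge, no earlier work determines the best optimization error over all update rules as a function of the spectrum and the state size.

**The Tools.** Repay combines error feedback kept in a sketch [14], stochastic Neumann series [15], and Nyström approximation [16]. It also uses the fact that averaged random projections act as a shrinkage [17]. The lower bound uses the van Trees method [18] and the rectangle property from communication complexity. Its new ingredient is a decomposition of the noise according to how long the optimizer remembers it.

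## 3 Repay Optimizer

We write $\|\cdot\|$ for the spectral norm and $\|V\|_{L^2}=(\mathbb E\|V\|_F^2)^{1/2}$. The letters $c,C$ denote positive absolute constants.

### 3.1 Drifting Gradients and Bounded State

**The problem.** We minimize

$$F(W)=f(W)+\tfrac\mu2\|W\|_F^2,\qquad W\in\mathbb R^{d\times d},$$

whose minimizer satisfies $\|W^*\|\le1$. As in AdamW, the stochastic gradients $G_t$ are those of $f$ alone.

Except in Theorem 3, $f$ is linear. Then $F$ is the local model minimized by a gradient step, and $F(W)-F(W^*)=\frac\mu2\|W-W^*\|_F^2$.

Fix $\lambda_1\ge\dots\ge\lambda_d>0$ with $\sum_i\lambda_i\le1$. An *instance* is a sequence of independent $G_1,\dots,G_T$ such that, with $\Sigma_t=\mathbb E\,G_tG_t^\top$,

$$\mathbb E\,G_t=-\mu W^*,\qquad \mathbb E\|G_t\|_F^4\le1,\qquad \lambda_i(\Sigma_t)\le\lambda_i\ \text{ for all }i,\qquad \|\Sigma_{t+1}-\Sigma_t\|\le\delta. \tag{1}$$

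The last condition replaces the bounded projector drift of [4] and needs no eigengap.

**Definition 1.** An *$S$-bit optimizer* starts from $W_1=0$ and a fixed state $s_1$, and iterates

$$s_{t+1}=\Psi_t(s_t,G_t)\in\{0,1\}^S,\qquad W_{t+1}=\beta_tW_t+U_t(s_t,G_t).$$

The measurable maps $\Psi_t,U_t$ and the scalars $\beta_t$ may depend on $\lambda,\mu,T$ and on a random seed that is not charged to $S$. The *error* is $\mathbb E\|W_{T+1}-W^*\|_F^2$.

This covers GaLore, Ori, LDAdam, unconstrained Sketchy, and stateless normalization of the gradient. Momentum or averaging applied linearly to the updates is free, since for linear $f$ it can be absorbed into $U_t$.

**The rate.** Put $\tau_k=\sum_{i>k}\lambda_i$, $\nu=\mu^2T$, and

$$\Phi_r=\min_{0\le k\le d}\Big\{k+\Big(1+\frac kr\Big)\frac{\tau_k}{\nu}\Big\}. \tag{2}$$

Without the factor $1+k/r$, this is the classical balance between giving up $k$ noisy directions and averaging the noise in the rest.

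### 3.2 Cancelling $k$ Directions with Rank-$r$ Memory

Repay first takes plain SGD steps on about an $r/k$ fraction of the columns. It records a random sketch of what it wrote, which we call the debt. It then uses later gradients to drive the debt to zero. These gradients lie mostly in the noisy directions, so the repayment removes mostly noise.

Let $1\le k\le d/4$ and $r\ge 1$, and set

$$\kappa=\lambda_d,\quad \gamma=\kappa^3,\quad n=\lceil\kappa^{-5}\rceil,\quad N=\Big\lfloor \frac{T}{2n}\Big\rfloor,\quad q=\min\Big\{d,\Big\lceil \frac{rd}{k}\Big\rceil\Big\},\quad \eta=\frac{d}{q\mu nN}.$$

> **Algorithm 1: Repay.** For each of $N$ epochs:
>
> 1. From the seed, draw a uniformly random $\Pi\in\mathbb R^{(2k+1)\times d}$ with orthonormal rows. Draw $D\in\mathbb R^{d\times q}$ whose columns are $q$ distinct random coordinate vectors. Set $R\leftarrow0$.
> 2. *Borrow*, for $n$ steps: $\ W\leftarrow W-\eta G_tDD^\top$ and $R\leftarrow R+\Pi G_tD$.
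> 3. *Repay*, for $n$ steps:
>    - $H_t\leftarrow G_tG_t^\top\,\mathbf 1\{\|G_t\|_F\le1/\kappa\}+\kappa I$;
>    - $O\leftarrow\gamma H_t\Pi^\top R$;
>    - $W\leftarrow W+\eta OD^\top$ and $R\leftarrow R-\Pi O$.

The only state is $R$, which has at most $4rd$ entries. Its update in step 3 is an Oja step with the sign reversed. Each epoch also removes some signal by accident. Redrawing $\Pi$ makes most of this loss average out.

## 4 Minimax Analysis

The proofs are in Appendix A.

**Theorem 1 (No optimizer beats $\Phi_r$).** *Let $r\ge1$, $T\ge d$, $4\mu^2d\le\lambda_d$ and $\Phi_r\ge128$. Every optimizer with $S=rd$ bits has error at least $c\,\Phi_r/\log^5d$ on some instance with i.i.d. gradients.*

The condition on $\mu$ says that a single gradient is dominated by noise.

The hard noise has the form $a_tb_t^\top$. To cancel its $k$ leading directions, the optimizer must know two things at once: the vector $b_t$, and which part of $a_t$ lies in those directions. Unless the directions are stored, finding that part takes about $k$ further samples. By then the state can retain only an $r/k$ fraction of the information in the recent $b_t$. The proof makes this precise at all time scales together.

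**Theorem 2 (Repay attains $\Phi_r$).** *Let $r\ge1$, $T\ge\lambda_d^{-7}$ and $\delta\le\lambda_d^7$. Some optimizer with $O(rd\log T)$ bits has error at most $C\Phi_r$ on every instance. If the minimizer $k$ of (2) lies in $[1,d/4]$, Algorithm 1 is such an optimizer.*

Since $\Phi_r\le h\,\Phi_{hr}$ for $h\ge1$, the two bounds match within a factor $O(\log^5d\,\log T)$ wherever both apply.

Theorem 1 also applies to every class of losses that contains its instances. For convex losses, a variant of Sketchy's guarantee [3] gives the following upper bound within Definition 1.

**Theorem 3 (Tracking on convex losses).** *Let $f$ be convex with $\|\nabla f\|_F^2\le d\lambda_d$, and let $G_t=\nabla f(W_t)+\xi_t$ with $\xi_t$ i.i.d. and centered. Suppose that the gradients at $W=0$ satisfy the moment and eigenvalue bounds in (1). For $1\le k\le d/2$ and $T\ge\lambda_d^{-2}$, SGD preconditioned by rank-$2k$ streaming PCA uses $O(kd\log T)$ bits and satisfies*

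$$\mathbb E F(W_{T+1})-F(W^*)\le C\mu\log T\Big(\sum_{i\le k}\sqrt{\lambda_i/\nu}+\frac{\tau_k}\nu\Big).$$

## 5 Consequences for Low-Rank Training

Fix a target error $\mathcal R$ with $2r\le\mathcal R\le d/8$. By (2), the number of gradients at which $\Phi_r$ reaches $\mathcal R$ satisfies

$$\mu^2T=\min_{k<\mathcal R}\frac{(1+k/r)\,\tau_k}{\mathcal R-k}.$$

Compare this with an *ideal tracker*. It is given the true top-$r$ eigenspace, solves the problem exactly there, and takes SGD steps of prescribed sizes elsewhere. Its worst-case error is of order $\min\{d,\tau_r/\nu\}$, so it needs $\mu^2T\asymp\tau_r/\mathcal R$.

**Table 1.** Sample overhead relative to unlimited memory, up to constants and logarithms. In the last row, $2r\le k_0\le\mathcal R/2$ and $h=\tau_0/\tau_{k_0}$.

| Spectrum | Ideal tracker | Best possible |
|---|---|---|
| $\lambda_i\propto i^{-\alpha}$, $1<\alpha\le2$ | $(\mathcal R/r)^{\alpha-1}$ | $(\mathcal R/r)^{\alpha-1}$ |
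| $\lambda_i\propto i^{-\alpha}$, $\alpha>2$ | $(\mathcal R/r)^{\alpha-1}$ | $\mathcal R/r$ |
| $k_0$ equal spikes over a flat bulk | $h$ | $\min\{h,\,k_0/r\}$ |

**Heavy tails.** For $1<\alpha\le2$ we have $\sum_{i\le k}\sqrt{\lambda_i}=O_\alpha(\sqrt{k\tau_k}\log d)$. Theorem 3 with the best $k\le r$ therefore matches Theorem 1 up to logarithms in this range of errors. For these spectra, streaming PCA is minimax optimal on convex losses too, and no better tracker or update rule can close the gap to full-rank state.

**Light tails.** When $\alpha>2$, or when strong spikes outnumber $r$, tracking loses a polynomial factor or more. Thus tracking is the wrong use of a very small memory precisely when the gradients are closest to low rank.

**How to use the subspace.** Both optimal methods *damp* the leading directions. A method confined to a fixed rank-$r$ subspace has error at least $d-r$ when $W^*$ is orthogonal.

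## 6 Conclusion

We determined, up to logarithms, the error that rank-$r$ optimizer memory can achieve for each gradient spectrum. The answer justifies streaming PCA on heavy-tailed spectra. On lighter tails, slow drift allows something better: the gradient stream can stand in for the directions that do not fit in memory. Appendix B describes what the model leaves out.

## Appendix A. Proofs

We use three standard facts.

- **(F1)** If $\mathbb E_{\mathsf g}e^{\langle u,x\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, then $|\mathbb E_\rho x|^2\le2\sigma^2\,\mathrm{KL}(\rho\|\mathsf g)$ for every law $\rho$. This follows from the variational formula for KL.
- **(F2)** If $\mathsf g$ is a product measure, then $\mathrm{KL}(\rho\|\mathsf g)$ is at least the sum of the divergences between the marginals.
- **(F3)** If $Z\in\mathbb R^{k\times n}$ has i.i.d. $N(0,1/k)$ entries and $k\ge32n$, then $\mathbb E\|Z^\top Z\|^4\le C$ and $\mathbb E\|(Z^\top Z)^{-1}\|^2\le C$. This follows by integrating the Gaussian tail bounds in [19, §10 and Appendix A].

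### A.1 Proof of Theorem 1

**Choosing the scales.** Put $n_l=2^l$ and $k_l=32n_l$. Let $L$ be the largest $l$ with $2k_l\le d$, and let $p_0$ be the largest $l$ with $4k_l\le\Phi_r$. Since $128\le\Phi_r\le d$, we have $0\le p_0\le L$.

For $l\le L$ let $m_l=k_l\lambda_{2k_l}/128$. Let $p$ maximize $m_l$ over $p_0\le l\le L$, and set

$$M_l=\sum_{i=l}^pm_i,\qquad \Gamma=\min_{0\le l\le p}(1+k_l/r)M_l .$$

Then

$$k_p\ge\Phi_r/8,\qquad \Gamma\ge c\,\nu\Phi_r/(L+1). \tag{3}$$

The first bound follows from $p\ge p_0$. For the second, fix $l\le p$ and let $j=\min\{l,p_0\}$. Grouping the eigenvalues dyadically and using the choice of $p$ gives

$$\tau_{2k_j}\le256\sum_{i=j}^Lm_i\le256(L+1)M_l.$$

Taking $k=2k_j\le\Phi_r/2$ in (2) gives $(1+2k_j/r)\tau_{2k_j}\ge\nu\Phi_r/2$. Since $k_l\ge k_j$, the second bound follows.

**The hard instance.** Draw the following objects independently.

- $X=[X_0,\dots,X_p]$, where $X_l\in\mathbb R^{d\times k_l}$ has i.i.d. $N(0,1/d)$ entries. We condition on $\|X\|\le4$ and $\|X_p\|_F^2\ge k_p/2$, an event of probability at least $1/2$.
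- Vectors $z_{l,t}\sim N(0,(m_l/k_l)I_{k_l})$, and vectors $b_t$ uniform on $\{\pm d^{-1/2}\}^d$.
- $W^*$ with density $\pi\propto\psi^2$, where $\psi(U)=e^{-16d\|U\|_F^2}(1-\|U\|)_+$.

Define

$$a_t=\sum_{l=0}^pX_lz_{l,t},\qquad G_t=(a_t-\mu d\,W^*b_t)\,b_t^\top .$$

Given $(X,W^*)$, the gradients are i.i.d. with mean $-\mu W^*$ and

$$\Sigma=\sum_l(m_l/k_l)X_lX_l^\top+\mu^2d\,W^*W^{*\top}.$$

We check (1). Given $i$, take the first $l$ with $k_0+\dots+k_l\ge i$. The lower levels have total rank below $i$, and $i\le2k_l$. So the $i$-th eigenvalue of the sum over levels is at most $16m_l/k_l\le\lambda_i/8$. If there is no such $l$, that eigenvalue is zero. The last term of $\Sigma$ has norm at most $\lambda_d/4$. Finally, $\mathbb E|a_t|^4\le3/64$ and $\mu d\le1/2$, so $\mathbb E\|G_t\|_F^4\le1$.

We also need the Fisher information of $\pi$. Under the Gaussian density proportional to $e^{-32d\|U\|_F^2}$, we have $\|U\|\le1/2$ with probability at least $1/2$. Moreover $\|\nabla\psi(U)\|_F\le33d^{3/2}e^{-16d\|U\|_F^2}$ almost everywhere. Hence $\mathbb E\|\nabla\log\pi\|_F^2\le Cd^3$. By rotation invariance,

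$$\mathbb E\,(\nabla\log\pi)(\nabla\log\pi)^\top\preceq Cd^2I. \tag{4}$$

Add idle steps so that $n_p$ divides $T$. This at most doubles $T$. Absorb the factors $\beta_t$ into $U_t$, so that the output is $W=\sum_tU_t(s_t,G_t)$. Let $\mathcal R=\mathbb E\|W-W^*\|_F^2$, averaged over everything. We may assume that $\mathcal R<\infty$.

**From error to correlation.** Fix $\Xi\in\mathbb R^{k_p\times d}$. The translation

$$W^*\mapsto W^*+hX_p\Xi,\qquad z_{p,t}\mapsto z_{p,t}+h\mu d\,\Xi b_t$$

leaves every $G_t$ unchanged, and hence leaves $W$ unchanged. Along it, $\langle W-W^*,X_p\Xi\rangle$ is affine in $h$ with slope $-\|X_p\Xi\|_F^2$. Integrate by parts along this direction, and sum over an orthonormal basis of matrices $\Xi$. With $\mathcal Y=\sum_tX_pz_{p,t}b_t^\top$, we obtain

$$d\,\mathbb E\|X_p\|_F^2=\mathbb E\Big\langle W-W^*,\ X_pX_p^\top\nabla\log\pi(W^*)-\frac{\mu dk_p}{m_p}\mathcal Y\Big\rangle .$$

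Dividing by $dk_p$ and using (4) and Cauchy–Schwarz gives

$$\frac12\le C\sqrt{\mathcal R/k_p}+\frac\mu{m_p}\,\big|\mathbb E\langle W-W^*,\mathcal Y\rangle\big| . \tag{5}$$

It remains to bound the last correlation. Until the concluding paragraph we condition on $W^*$ and the seed. This does not change the law of $(X,z,b)$. The optimizer becomes a deterministic $S$-bit machine that reads the pairs $(a_t,b_t)$.

**Decomposing by memory lifetime.** Let $J$ be a dyadic time interval of length $n_j$, with $0\le j\le p$. Collect the vectors $a_t,b_t,z_{l,t}$ for $t\in J$ as the columns of $A_J,B_J,Z_{l,J}$. Write $Z_J=(Z_{l,J})_l$ and $Y_J=X_pZ_{p,J}$.

Let $s_J$ and $s'_J$ be the states before and after $J$. Let $\mathcal O_J$ be generated by all the variables $X,z,b$ except $B_J$. Define

$$\hat B_J=\mathbb E[B_J\mid\mathcal O_J,s'_J],\qquad \hat Y_J=\mathbb E[Y_J\mid s_J,A_J,Z_J].$$

Thus $\hat B_J$ is the average of the sign patterns that, together with $A_J$, drive $s_J$ to $s'_J$. It is a function of $(s_J,A_J,s'_J)$.

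If $J$ has halves $J_1,J_2$, put $\tilde B_J=[\hat B_{J_1},\hat B_{J_2}]$. Given $\mathcal O_J$, the patterns that produce prescribed middle and final states form a product set. Therefore $\tilde B_J=\mathbb E[B_J\mid\mathcal O_J,s'_{J_1},s'_J]$. If $|J|=1$, put $\tilde B_J=B_J$.

In both cases $\Delta_J=\tilde B_J-\hat B_J$ is a function of $(s_J,A_J,B_J)$, and

$$\mathbb E[\Delta_J\mid\mathcal O_J,s'_J]=0. \tag{6}$$

Telescoping over the interval lengths gives

$$\mathcal Y=\sum_J(Y_J-\hat Y_J)\Delta_J^\top+\mathcal E,\qquad \mathcal E=\sum_J\hat Y_J\Delta_J^\top+\sum_{|J|=n_p}Y_J\hat B_J^\top . \tag{7}$$

**Lemma 4 (Invisible terms).** *For every $J$, $\ \mathbb E\langle W-W^*,(Y_J-\hat Y_J)\Delta_J^\top\rangle=0$.*

*Proof.* Let $\bar W=\mathbb E[W\mid\mathcal O_J,s'_J]$. The matrix $Y_J-\hat Y_J$ is $\mathcal O_J$-measurable, so $\bar W-W^*$ contributes zero by (6).

The updates made outside $J$ are determined by $(\mathcal O_J,s'_J)$, so they cancel in $W-\bar W$. What remains is a function of $(s_J,A_J,B_J)$, as is $\Delta_J$. Since $B_J$ is independent of $\mathcal O_J$,

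$$\mathbb E[Y_J-\hat Y_J\mid s_J,A_J,Z_J,B_J]=0.$$

Hence $W-\bar W$ also contributes zero. All terms are integrable because $W,Y_J\in L^2$ and $\Delta_J$ is bounded. ∎

**Lemma 5 (What the state can remember).** *Conditionally on $\mathcal O_J$, and for any $\mathcal O_J$-measurable $V\in\mathbb R^{d\times n_j}$,*

$$\mathbb E\|\hat B_J\|_F^2\le\min\{n_j,2r\},\qquad \mathbb E\|\Delta_J\|_F^2\le\min\{n_j,4r\},\qquad \mathbb E\|V\Delta_J^\top\|_F^2\le\|V\|_F^2 .$$

*Proof.* Both $\hat B_J$ and $\Delta_J$ are orthogonal projections of $B_J$ in $L^2$, and $\mathbb E B_J^\top B_J=I$. This gives the two bounds $n_j$ and the last claim.

Conditioning on $s'_J$ changes the law of $B_J$ by an average KL divergence of at most $S\ln2$. So (F1) with $\sigma^2=1/d$ gives the bound $2r$. Applying it to both halves, and using $\mathbb E\|\Delta_J\|_F^2\le\mathbb E\|\tilde B_J\|_F^2$, gives the bound $4r$. For $|J|=1$, use $r\ge1$. ∎

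**Lemma 6 (What the optimizer can separate).** *We can write $\hat Y_J=Y'+Y''$ with $\mathcal O_J$-measurable terms such that*

$$\mathbb E\|Y'\|^2\le Cm_p^2/M_j,\qquad \|Y''\|_{L^2}\le Cp\,m_p\sqrt{n_j/\Gamma}.$$

*Proof.* Drop the subscript $J$ and write $n=n_j$. For $j\le l\le p$ define

$$A_l=\sum_{i\ge l}X_iZ_i,\qquad K_l=\sum_{i\ge l}Z_i^\top Z_i,\qquad Y^{(l)}=A_lK_l^{-1}K_p,\qquad \omega_l=\|K_p\|^2\,\|K_l^{-1}\| .$$

Then $Y^{(p)}=Y$. Since $\|X\|\le4$, we also have $\|Y^{(l)}\|^2\le16\omega_l$.

Convexity of $x\mapsto1/x$ gives $\|K_l^{-1}\|\le M_l^{-2}\sum_{i\ge l}m_i\|(Z_i^\top Z_i/m_i)^{-1}\|$. By (F3) and Cauchy–Schwarz,

$$\mathbb E\,\omega_l\le Cm_p^2/M_l. \tag{8}$$

Let $V_l=Y^{(l+1)}-Y^{(l)}$ and $\hat V_l=\mathbb E[V_l\mid s,A,Z]$. Take

$$Y'=\mathbb E[Y^{(j)}\mid s,A,Z],\qquad Y''=\sum_{l=j}^{p-1}\hat V_l.$$

Jensen's inequality and (8) give the bound on $Y'$. For $Y''$, we claim that

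$$\mathbb E\|\hat V_l\|_F^2\le C\,\frac{n\,m_p^2}{M_{l+1}}\,\min\Big\{1,\frac r{k_l}\Big\}. \tag{9}$$

The right side is at most $Cnm_p^2/\Gamma$, so the triangle inequality then finishes the proof. The bound with factor $1$ follows from (8) and $\|V_l\|_F^2\le n\|V_l\|^2$. We prove the bound with factor $r/k_l$ in three steps.

*Step 1: the state carries little information about $X$.* Let $\rho$ be the law of $X_{\ge l}$ given $(s,X_{<l})$, and let $\mathsf g$ be its unconditioned Gaussian law. The state has $S$ bits, and the event imposed on $X$ has probability at least $1/2$. The chain rule therefore gives

$$\mathbb E\,\mathrm{KL}(\rho\|\mathsf g)\le(S+1)\ln2\le S.$$

The pair $(X,s)$ is independent of $Z$.

*Step 2: the block alone carries no information about $V_l$.* Fix $Z$. Under $\mathsf g$, the rows of $(A_l,A_{l+1})$ are i.i.d. Gaussian, with covariances $K_l/d$ and $K_{l+1}/d$ and cross-covariance $K_{l+1}/d$. It follows that $V_l$ is centered and independent of $A_l$, with row covariance

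$$K_p(K_{l+1}^{-1}-K_l^{-1})K_p/d\ \preceq\ (\omega_{l+1}/d)\,I.$$

Let $\Omega_i$ project onto the column space of $Z_i$. Let $\mathrm{KL}_\Omega$ be the divergence between the laws of $(X_i\Omega_i)_{i\ge l}$ under $\rho$ and under $\mathsf g$. This family determines $(A_l,V_l)$. Apply (F1) conditionally on $A_l$, and then use the chain rule and data processing:

$$\mathbb E_\rho\big\|\mathbb E_\rho[V_l\mid A_l]\big\|_F^2\le\frac{2\omega_{l+1}}d\,\mathrm{KL}_\Omega .$$

The tuple $(s,X_{<l},Z,A_l)$ determines $(s,A,Z)$. By Jensen's inequality,

$$\mathbb E\|\hat V_l\|_F^2\le\frac2d\,\mathbb E[\omega_{l+1}\mathrm{KL}_\Omega]. \tag{10}$$

*Step 3: the block probes a small part of $X$.* The $\Omega_i$ are independent, uniformly random rank-$n$ projectors. They are independent of $\rho$ and of the Gram matrices $Z_i^\top Z_i$. In particular, $\mathrm{KL}_\Omega$ is independent of $\omega_{l+1}$.

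For each $i\ge l$, extend $\Omega_i$ to a uniformly random list of $k_l/n$ mutually orthogonal rank-$n$ projectors $\Omega_i^{(u)}$. Under $\mathsf g$, the families $(X_i\Omega_i^{(u)})_{i\ge l}$ are independent for different $u$. By (F2) and symmetry, $\mathbb E\,\mathrm{KL}_\Omega\le Sn/k_l$. Inserting this and (8) into (10) proves (9). ∎

**Conclusion.** By Lemmas 5 and 6,

$$\|\hat Y_J\Delta_J^\top\|_{L^2}\le Cm_p\sqrt{\frac{\min\{n_j,4r\}}{M_j}}+\|Y''\|_{L^2}\le C(p+1)\,m_p\sqrt{\frac{n_j}\Gamma}.$$

For $|J|=n_p$ we have $\mathbb E\|Y_J\|^2\le Cm_p$ and $M_p=m_p$. So the same bound holds for $Y_J\hat B_J^\top$.

Each of these terms has mean zero given $\mathcal O_J$, and the terms of earlier intervals are $\mathcal O_J$-measurable. Within each of the two sums defining $\mathcal E$, terms of equal length are therefore orthogonal. Summing over the lengths gives

$$\|\mathcal E\|_{L^2}\le C(p+1)^2\,m_p\sqrt{T/\Gamma}.$$

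Now remove the conditioning on $W^*$ and the seed. By (7) and Lemma 4, we may replace $\mathcal Y$ by $\mathcal E$ in (5). Cauchy–Schwarz yields

$$\frac12\le C\sqrt{\mathcal R}\,\Big(k_p^{-1/2}+(p+1)^2\sqrt{\nu/\Gamma}\Big).$$

By (3), $\mathcal R\ge c\,\Phi_r/\log^5d$. Some value of $(X,W^*)$ gives an instance with at least this error. ∎

### A.2 Proof of Theorem 2

Let $k$ minimize (2). If $k=0$, the output $-\sum_tG_t/(\mu T)$ has error at most $\tau_0/\nu$. If $k>d/4$, the output $0$ has error at most $d\le4k$. Otherwise run Algorithm 1. In this case $\kappa\le1/d\le1/4$ and $d\kappa\le\frac43\tau_k$.

**The ideal repayment.** Fix an epoch starting at time $t_0$, and put $H=\Sigma_{t_0}+\kappa I$. Throughout the epoch, $\|\Sigma_t-\Sigma_{t_0}\|\le2n\delta\le4\kappa^2\le\kappa$. Hence $\Sigma_t\preceq H$.

Let $P$ project orthogonally onto the range of $H^{1/2}\Pi^\top$, and define

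$$Q=H^{1/2}PH^{-1/2}=H\Pi^\top(\Pi H\Pi^\top)^{-1}\Pi .$$

Both $Q$ and $I-Q$ have norm at most $\sqrt{2/\kappa}$.

The matrix $(I-Q)H(I-Q)^\top=H-H\Pi^\top(\Pi H\Pi^\top)^{-1}\Pi H$ is the residual of the Nyström approximation of $H$. By [16, Theorem 4.1], with a random orthonormal sketch of size $m>k+1$, its expected trace is at most $(1+\frac k{m-k-1})\sum_{i>k}\lambda_i(H)$. With $m=2k+1$,

$$\mathbb E\operatorname{tr}\big((I-Q)H(I-Q)^\top\big)\le2(\tau_k+d\kappa)\le5\tau_k. \tag{11}$$

The law of $P$ is invariant under reflection of any one eigenvector of $H$. So $\mathbb EP$ is diagonal in that eigenbasis, and

$$\mathbb EQ=\mathbb EP,\qquad\|\mathbb EQ\|_F^2\le2k+1. \tag{12}$$

**The actual repayment.** Number the repay steps $t=0,\dots,n-1$. Let $\Theta_0=I$ and $\Theta_{t+1}=(I-\gamma\Pi H_t\Pi^\top)\Theta_t$. Since $\kappa I\preceq H_t\preceq I/\gamma$, we have $\|\Theta_t\|\le(1-\gamma\kappa)^t$.

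Let $G$ be the sum of the borrowed gradients. The epoch adds $-\eta(I-\hat Q)GDD^\top$ to the weights, where

$$\hat Q=\gamma\sum_{t<n}H_t\Pi^\top\Theta_t\Pi .$$

The matrices $\hat Q$, $G$ and $D$ are independent. We have $\Pi\hat Q=(I-\Theta_n)\Pi$, $\ Q=Q\Pi^\top\Pi$ and $(I-Q)H\Pi^\top=0$. Together these give

$$\hat Q-Q=-Q\Pi^\top\Theta_n\Pi+(I-Q)\,\gamma\sum_{t<n}(H_t-H)\Pi^\top\Theta_t\Pi .$$

We bound three contributions.

- The first term has $\|\Theta_n\|\le e^{-1/\kappa}\le\kappa$.
- In $\gamma\sum_t(H_t-H)\Pi^\top\Theta_t\Pi$, the centered parts $H_t-\mathbb EH_t$ give a martingale. Its squared $L^2$ norm is at most $\gamma^2\sum_t(1-\gamma\kappa)^{2t}\le\gamma/\kappa=\kappa^2$.
- Truncation and drift give $\|\mathbb EH_t-H\|\le\kappa^2+4\kappa^2$. So the means contribute at most $5\kappa$ to that sum in spectral norm.

Therefore

$$\mathbb E\|\hat Q-Q\|^2\le C\kappa. \tag{13}$$

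**Bias and variance.** Since $\mathbb E DD^\top=(q/d)I$, each epoch has mean $(I-\mathbb E\hat Q)W^*/N$. By (12) and (13),

$$\|\mathbb EW_{T+1}-W^*\|_F\le\sqrt{2k+1}+C\sqrt{d\kappa}\le C\sqrt k .$$

Next, $\mathbb E\,GG^\top\preceq nH+n^2\mu^2I\preceq(n+n^2\mu^2/\kappa)H$. By (11), (13) and $\operatorname{tr}H\le2$,

$$\mathbb E\operatorname{tr}\big((I-\hat Q)H(I-\hat Q)^\top\big)\le C\tau_k.$$

The epochs are independent, so the total variance is at most

$$N\eta^2\,\frac qd\Big(n+\frac{n^2\mu^2}\kappa\Big)C\tau_k=C\,\frac dq\,\tau_k\Big(\frac1{\mu^2nN}+\frac1{\kappa N}\Big)\le C\Big(1+\frac kr\Big)\frac{\tau_k}\nu+C .$$

The last step uses $nN\ge T/4$, $\ N\ge\kappa^{-2}/8$ and $d\le1/\kappa$. Adding the squared bias gives error at most $C\Phi_r$.

**Finite precision.** After each step, clip the entries of $R$ to $[-T^{10},T^{10}]$ and round them to multiples of $T^{-10}$. The state then takes $O(rd\log T)$ bits.

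Both updates of $R$ are 1-Lipschitz in $R$, as is clipping, and the exact register satisfies $\mathbb E\|R\|_F^4\le T^4$. So each step adds $O(T^{-8})$ to the $L^2$ distance from the exact register. Since $\|\gamma H_t\|\le1$, the output changes by $O(dT^{-7}/\mu)$ in $L^2$. The square of this is $O(\tau_k/\nu)$. ∎

### A.3 Proof of Theorem 3

We may assume that $T$ is even.

**Estimating the subspace.** Stay at $W=0$ for $T/2$ steps. Let $\Sigma=\mathbb E\,G_tG_t^\top$ there, and let $\hat\Sigma=\frac2T\sum_tG_tG_t^\top$.

Run Frequent Directions [8] on the columns of the matrices $\sqrt{2/T}\,G_t$. It keeps a sketch $\Lambda\succeq0$ of rank below $2k$. After adding each rank-one term, it subtracts the $2k$-th eigenvalue from the top $2k$ eigenvalues.

Let $\theta$ be the sum of the subtracted values. Then $\hat\Sigma-\Lambda$ is positive semidefinite, with trace $2k\theta$ and norm at most $\theta$. Splitting this trace between the top-$k$ eigenspace of $\hat\Sigma$ and its complement gives $2k\theta\le k\theta+\sum_{i>k}\lambda_i(\hat\Sigma)$. Hence

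$$\operatorname{tr}(\hat\Sigma-\Lambda)\le2\sum_{i>k}\lambda_i(\hat\Sigma).$$

For finite precision, discard gradients of Frobenius norm above $T$, and round a factor of $\Lambda$ to $O(\log T)$ bits per entry. The same argument applies with these errors absorbed into $\hat\Sigma$, and $\mathbb E\|\hat\Sigma-\Sigma\|_F\le C/\sqrt T\le C\lambda_d$. Weyl's inequality and $d\lambda_d\le2\tau_k$ then give

$$\mathbb E\operatorname{tr}\Lambda^{1/2}\le C\sum_{i\le k}\sqrt{\lambda_i},\qquad \mathbb E\|\Sigma-\Lambda\|_*\le C\tau_k, \tag{14}$$

where $\|\cdot\|_*$ is the nuclear norm.

**Descending.** Put $H=I+(\Lambda/\nu)^{1/2}$, restart the clock, and iterate

$$W_{t+1}=\Big(1-\frac1t\Big)W_t-\frac{H^{-1}G_t}{\mu t}.$$

In the norm $\|W\|_H^2=\operatorname{tr}(W^\top HW)$, this is SGD on the $\mu$-strongly convex function $F_H=f+\frac\mu2\|W\|_H^2$. Conditionally on $\Lambda$,

$$\mathbb E\|H^{-1}G_t\|_H^2\le\operatorname{tr}(H^{-1}\Sigma)+d\lambda_d\le\sqrt\nu\operatorname{tr}\Lambda^{1/2}+\|\Sigma-\Lambda\|_*+2\tau_k=:v .$$

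The matrix $-\mu W_t$ is zero or an average of earlier terms $H^{-1}G_u$. So the stochastic gradients of $F_H$ have second moment at most $4v$.

By [20, Theorem 1], SGD with steps $1/(\mu t)$ on a $\mu$-strongly convex function, with gradient second moments at most $g^2$, has expected excess at most $17g^2(1+\log t)/(\mu t)$ at its $t$-th iterate. The final excess in $F_H$ is therefore at most $Cv\log T/(\mu T)$.

Finally, $F\le F_H$ everywhere, and $\|W^*\|\le1$ gives

$$F_H(W^*)\le F(W^*)+\frac{\mu}{2\sqrt\nu}\operatorname{tr}\Lambda^{1/2}.$$

Taking expectations and applying (14) completes the proof. ∎

## Appendix B. Limitations

**Reading the weights.** Definition 1 gives the update rule no access to $W_t$, and the oracle does not include the term $\mu W_t$. Some restriction is necessary, because the low-order digits of readable weights are themselves memory. Ours also excludes natural operations, such as multiplying $W_t$ by a gradient-dependent matrix. Theorem 1 says nothing about such methods.

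**Large batches.** The hard gradients have rank one, like per-example gradients of a linear layer. Theorem 1 is a worst case over noise with a given spectrum. A large batch can reveal the noisy directions within a single step, and may be easier.

**Nonlinear losses.** Theorem 2 is proved for linear $f$. For convex $f$, Theorem 3 matches the lower bound on heavy-tailed spectra without drift. We do not know the optimal rate for convex losses with lighter tails or with drift.

**Constants.** The logarithmic factors and the burn-in $\lambda_d^{-7}$ are not optimized. Repay shows that the rate is attainable, and we have not tested it on language models.
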